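# Universal Online Learning with Gradient Variations in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study universal online learning, in which one algorithm must handle convex, exp-concave and strongly convex losses without being told which it faces. Yan et al. [2024] obtained regret $\mathcal O(\sqrt{V_T})$, $\mathcal O(d\log V_T)$ and $\mathcal O(\log V_T)$ for these classes from one gradient per round, where $V_T$ is the gradient variation. Their theorem and its later refinements require the Euclidean norm and smooth losses. We prove the three rates for **every norm and every compact convex domain**, and show that our coefficient of $\sqrt{V_T}$ is optimal in each geometry up to an absolute constant. On the $\ell_1$ ball, this coefficient falls from $\sqrt d$ to $\sqrt{\log d}$. For smooth losses, a deterministic algorithm attains the rates. A randomized algorithm attains them in expectation **without smoothness**, still from one subgradient per round. Dropping smoothness costs an additive term polynomial in $d$ and independent of $T$.

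## 1 Introduction

Online convex optimization is a repeated game on a compact convex set $\mathcal X\subset\mathbb R^d$. In round $t$, the learner picks $x_t\in\mathcal X$, pays a convex loss $f_t(x_t)$, and sees one subgradient $\nabla f_t(x_t)$. Its performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

The classical rates are $\sqrt T$ for convex losses [Zinkevich, 2003], and $d\log T$ and $\log T$ for exp-concave and strongly convex losses [Hazan et al., 2007].

**Adaptivity to Curvature and Variation.** Universal algorithms reach these rates without knowing the curvature [van Erven and Koolen, 2016, Wang et al., 2019]. Gradient-variation bounds [Chiang et al., 2012] replace $T$ by

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2 .$$

Building on Zhang et al. [2022] and Yan et al. [2023], Yan et al. [2024, Theorem 1] combined the two properties at the best known rates, up to $\log\log T$ factors. Zhao et al. [2025] gave an anytime version. Yu and Zhao [2026] required smoothness only on $\mathcal X$. Yang et al. [2027] obtained the worst-case rates with a single learner.

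**Adaptivity to Geometry.** These universal guarantees are all Euclidean, which can cost a factor polynomial in $d$ in the leading term. Optimistic mirror descent handles other norms [Rakhlin and Sridharan, 2013], but it is not universal, and its variation bound needs smoothness. Chen et al. [2024] avoid smoothness through implicit updates, which access the whole loss function.

**Table 1.** Universal guarantees with one gradient per round. The last column specializes the convex rate to the $\ell_1$ ball, with gradients and variations measured in $\ell_\infty$. Terms independent of $T$ and $V_T$ are omitted.

| Work | Norm | Smoothness | Strongly convex | Exp-concave | Convex | $\ell_1$ ball |
|---|---|---|---|---|---|---|
| Yan et al. [2024], Zhao et al. [2025] | $\ell_2$ | around $\mathcal X$ | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\sqrt{dV_T}$ |
| Yu and Zhao [2026] | $\ell_2$ | on $\mathcal X$ | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\sqrt{dV_T}$ |
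| Yang et al. [2027] | $\ell_2$ | none | $\log T$ | $d\log T$ | $\sqrt T$ | $\sqrt{dT}$ |
| **Theorem 1** (in expectation) | **any** | **none** | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\sqrt{V_T\log d}$ |

**Results.** Let $\Omega$ be the infimum of the range $\sup\psi-\inf\psi$ over functions $\psi$ on $\mathcal X$ that are 1-strongly convex in the given norm.

- Theorem 1 gives the rates $\sqrt{\Omega V_T}$, $d\log V_T$ and $\log V_T$ without smoothness.
- Theorem 2 gives them deterministically for smooth losses. Its Euclidean case recovers the rates of Yan et al. [2024], with no $\log\log T$ factor.
- Theorem 3 shows that, for every domain and norm, no algorithm has a coefficient of $\sqrt{V_T}$ below $\sqrt\Omega/2$.

**Techniques.** We replay two consecutive decisions in random order. The difference between their subgradients gives a noisy cutting plane, whose violation is paid for by the negative Bregman term used by Yan et al. [2024]. A matrix filter collects these cuts and removes the gradient jumps that they explain. The main difficulty is to charge the filter's noise in the given norm, since conversion to a Euclidean norm can lose a factor $d$. We do this by weighting each cut with a damped norming functional. Adapting a metric to subgradient differences goes back to the $r$-algorithm [Shor, 1985], and our weights play the role of instrumental variables in regression.

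**Organization.** Section 2 fixes the setting. Section 3 presents the algorithm and its guarantees. Section 4 treats optimality, examples and limitations, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. By John's theorem, we can choose coordinates in which $|x|\le\|x\|\le\chi|x|$ with $\chi\le\sqrt d$. Then $\|g\|_*\le|g|\le\chi\|g\|_*$. In the Euclidean case $\chi=1$. The symbol $\lesssim$ hides absolute constants only.

Each convex loss comes with a fixed subgradient selection $\nabla f_t$. We write $\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. A function $\psi$ is 1-strongly convex if it is lower semicontinuous and, for all $s\in[0,1]$,

$$\psi((1-s)x+sy)\le(1-s)\psi(x)+s\psi(y)-\tfrac12s(1-s)\|x-y\|^2 .$$

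**Assumption 1 (Boundedness).** The learner knows $G$, $D$ and a 1-strongly convex $\psi:\mathcal X\to[0,D^2]$. For all $t$ and all $x,y\in\mathcal X$, we have $\|\nabla f_t(x)\|_*\le G$ and $\|x-y\|\le D$.

Taking $s=1/2$ shows that the diameter is at most $\sqrt{8\Omega}$, so $D=3\sqrt\Omega$ is always admissible. In the Euclidean case, $D$ can be the diameter.

The learner also fixes a distance function $\omega:\mathcal X^2\to[0,\infty)$ such that $\omega(x,x)=0$ and $\omega(\cdot,x)$ is 1-strongly convex. These conditions imply $\omega(u,x)\ge\frac12\|u-x\|^2$. The choice $\frac12\chi^2|u-x|^2$ is always valid, and Section 4.2 gives a better one for $\ell_1$.

**Definition 1.** A loss $f$ is *$\alpha$-exp-concave* if $\mathcal D_f(u,x)\ge\frac\alpha2\langle\nabla f(x),x-u\rangle^2$ for all $u,x\in\mathcal X$. It is *$\lambda$-strongly convex* if $\mathcal D_f(u,x)\ge\lambda\,\omega(u,x)$ for all $u,x\in\mathcal X$.

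With $\omega(u,x)=\frac12|u-x|^2$, these are the definitions of Yan et al. [2024].

**Definition 2.** Let $L\in[0,\infty]$ be the least constant such that $\|\nabla f_t(x)-\nabla f_t(u)\|_*^2\le2L\,\mathcal D_{f_t}(u,x)$ for all $t$ and $u,x\in\mathcal X$. Set $L=\infty$ if there is no such constant.

For convex losses that are smooth on $\mathbb R^d$, $L$ is at most their smoothness constant [Nesterov, 2018, Theorem 2.1.5]. We do not assume that $L$ is finite.

We use two standard facts.

- **Duality** [Kakade et al., 2012, Theorem 3]. A closed convex function is $\mu$-strongly convex in a norm if and only if its conjugate $F$ is differentiable and satisfies $F(\theta+z)\le F(\theta)+\langle\nabla F(\theta),z\rangle+\|z\|_*^2/(2\mu)$.
- **Fan–Hoffman inequality** [Bhatia, 1997, Proposition III.5.1]. For a real square matrix $M$, the $j$-th largest eigenvalue of $(M+M^\top)/2$ is at most the $j$-th largest singular value of $M$.

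### 2.2 A Lifted Framework for Universal Online Learning

Translate so that $0\in\mathcal X$, divide decisions by $D$, and divide losses by $16GD$. The algorithm and Appendices A and B use these units, in which $D=1$ and $G=1/16$.

Write $\tilde u=(u,1)$, and identify $z\in\mathbb R^{d+1}$ with the affine function $z(u)=\langle z,\tilde u\rangle$. Extend the dual norm by $\|(g,s)\|_*^2=\|g\|_*^2+s^2$, and the primal norm likewise. Define

$$[g;x]=(-g,\langle g,x\rangle),\qquad\text{so that}\qquad[g;x](u)=\langle g,x-u\rangle .$$

Then $\|[g;x]\|_*\le\sqrt2\|g\|_*$, $|z(u)|\le\sqrt2\|z\|_*$, and $\|z\|_*\le|z|\le\chi\|z\|_*$.

If the gradient of a potential is proportional to $\tilde x$, adding $[g;x]$ to its argument has no first-order effect. This conic view appears in Grand-Clément and Kroer [2021] and Asgari [2026]. Yang et al. [2027] use it with the sum of a quadratic and an exponential potential, and we adopt that structure.

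## 3 Our Approach

Section 3.1 defines the algorithm. Sections 3.2 and 3.3 give its two analytical ingredients, and Section 3.4 states the guarantees.

### 3.1 Overall Algorithm

**Playing Schedule.** In round 1, play any $y_0\in\mathcal X$ and observe the subgradient $p_0$. Step $k\ge1$ chooses a point $y_k$ and lasts three rounds.

- In round $3k-1$, play $y_k$ and observe $p_k$.
- Draw a fair sign $\xi_k$. In rounds $3k$ and $3k+1$, play $(y_k,y_{k-1})$ if $\xi_k=1$, and $(y_{k-1},y_k)$ otherwise. Let $q_k$ and $q_k'$ be the subgradients seen at $y_k$ and $y_{k-1}$, respectively.

Define

$$a_k=[p_k-p_{k-1};y_k],\qquad c_k=[q_k-q_k';y_k],\qquad \ell_k=[p_k+q_k+q_{k+1}';y_k]+\tfrac14c_k,$$

$$h_k=[3p_{k-1};y_k],\qquad h_k^-=[3p_{k-1};y_{k-1}],\qquad\delta_k=\ell_k-h_k,$$

$$\sigma_k=\|c_k-a_k\|_*+\|\delta_k-\tfrac{13}4a_k\|_* .$$

Our units give $\|a_k\|_*\le1$, $\sigma_k\le1$, and

$$\|\delta_k\|_*+\|c_k\|_*+\|h_k-h_k^-\|_*\le1.\tag{3.1}$$

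The two vectors in $\sigma_k$ are lifts of fixed linear combinations of $q_k-p_k$, $q'_{k+1}-p_k$ and $q_k'-p_{k-1}$. Each of these compares two losses at the same point, at most five rounds apart. Hence

$$\textstyle\sum_k\sigma_k^2\lesssim V_T.\tag{3.2}$$

The vector $\ell_k$ is known only after step $k+1$. We therefore run two copies of the procedure below, called *tracks*, one for odd $k$ and one for even $k$. This is the delay reduction of Weinberger and Ordentlich [2002].

**Base Algorithm.** A track has three learners, indexed by $i\in\{\mathrm c,\mathrm{exp},\mathrm{sc}\}$. We call the first *convex* and the other two *curved*.

Let $\gamma\ge64$ be a sufficiently large absolute constant, and let $m$ be the least power of two with $m\ge\chi(d+1)$. Put $U_k=1+\sum_{j<k}\sigma_j^2$, summing over this track. A learner's *cap* $N$ is the least element of its grid that is at least $U_k$. The cap sets two parameters:

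| Learner | Grid | $K$ | $W$ |
|---|---|---|---|
| convex | $m^2,2m^2,4m^2,\dots$ | $\gamma N/m$ | $K^2$ |
| curved | $m^2,m^4,m^8,\dots$ | $\gamma^2N^2$ | $K$ |

An *epoch* is a maximal run of the track's steps with the same cap. Since the grids are nested, each curved epoch is a union of convex epochs. A learner restarts at the beginning of each of its epochs, with a vector $\Theta=0$ and a $(d+1)\times(d+1)$ matrix $R=0$.

The convex learner has the potential

$$\Psi(\Theta)=\max_{\tau\ge0,\,u\in\mathcal X}\Big\{\tau\Theta(u)-\tau^2\big(1+(1+\psi(u))^2\big)\Big\}.\tag{3.3}$$

The curved learners use quadratic surrogates in the style of van Erven and Koolen [2016] and Wang et al. [2019]. With $\mathcal T$ the set of powers of two in $[1/(\gamma N),1/4]$, their potential is

$$\Psi(\Theta)=\sum_{\tau\in\mathcal T}\tau\exp\Big(\max_{u\in\mathcal X}\{\tau\Theta(u)-\tau^2A(u)\}-I\Big).\tag{3.4}$$

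At a restart, $I=0$. *Feeding* a vector $z=(g,s)$ at step $k$ has the following effect.

- Learner exp starts with $A(u)=|u|^2$ and $M=\mathrm{Id}$. It adds $z(u)^2$ to $A$, adds $gg^\top$ to $M$, and then adds $g^\top M^{-1}g$ to $I$.
- Learner sc starts with $A=\psi$ and $\mu=1$. It adds $z(u)^2+\|z\|_*^2\,\omega(u,y_k)$ to $A$, adds $2\|z\|_*^2/\mu$ to $I$, and then adds $\|z\|_*^2$ to $\mu$.
- The convex potential does not change.

**Filter.** A learner's positive semidefinite matrix $R$ defines a norm by

$$\|z\|_R^2=\min_{e\in\mathbb R^{d+1}}\big\{\|z-Re\|_*^2+K^2|e|^2\big\}\le\|z\|_*^2 .$$

Let $e(z)$ be the minimizer. Given $a$, choose a norming functional $\varphi$, so that $\langle\varphi,a\rangle=\|a\|_R$ and $\langle\varphi,z\rangle\le\|z\|_R$ for all $z$. With $\bar R=K\,\mathrm{Id}+R$ and $\eta=\|a\|_R/(8\chi)$, define the weight

$$\iota=\frac{\eta}{2K}\,\bar R^2(K\,\mathrm{Id}+\eta\bar R)^{-1}\varphi.\tag{3.5}$$

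Given also $c$, the matrix update is

$$R^+=\big((R+\iota c^\top)^\top(R+\iota c^\top)\big)^{1/2}.\tag{3.6}$$

**Meta Algorithm.** For a hint $h$, define

$$\Phi_i(h)=\min_v\big\{\Psi_i(\Theta_i+h-R_iv)+W_i|v|^2\big\}.\tag{3.7}$$

Learners c and sc use the hint $h^{(i)}=(-3p_{k-1},\zeta)$, where $\zeta$ is a scalar. Learner exp uses $h^{(i)}=h_k^-$. Let $v_i$ be the corresponding minimizer, and put $w_i=\nabla\Psi_i(\Theta_i+h^{(i)}-R_iv_i)$.

By Lemma 3 below, $\sum_iw_i$ is a positive multiple of $(y(\zeta),1)$ for some $y(\zeta)\in\mathcal X$. This point is continuous in $\zeta$, because (3.7) is strongly convex and $\nabla\Psi_i$ is continuous. The intermediate value theorem gives a solution of $\zeta=\langle3p_{k-1},y(\zeta)\rangle$, as in Wei et al. [2016].

> **Algorithm 1** (step $k$ of a track)
>
> 1. Compute the caps, and restart every learner whose cap has changed.
> 2. Solve for $\zeta$ and set $y_k=y(\zeta)$. Learners c and sc now have the hint $h_k$.
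> 3. Follow the playing schedule. Compute each learner's weight $\iota_i$ from $a_k$ by (3.5).
> 4. Once $\ell_k$ is known, solve the scalar linear equation $\theta=\sum_i\theta_i$, where $e_i=e_i(\delta_k)-\theta e_i(c_k)$ and $\theta_i=\langle\iota_i,v_i+e_i\rangle$.
> 5. Feed $z_i=\ell_k-h^{(i)}-\theta c_k-R_ie_i$ to learner $i$.
> 6. Add $\ell_k-(\theta-\theta_i)c_k$ to $\Theta_i$, and update $R_i$ by (3.6) with $c=c_k$.

Line 4 has a unique solution, since $|\iota_i|\le1$ by Lemma 2 and $|e_i(c_k)|\le1/K_i\le1/64$. All ties are broken by fixed rules.

### 3.2 Analysis of Gradient Jumps by Random Cuts

Fix $u\in\mathcal X$, and put $r_t=\langle\nabla f_t(x_t),x_t-u\rangle$ and $b_t=\mathcal D_{f_t}(u,x_t)\ge0$. Then $f_t(x_t)-f_t(u)=r_t-b_t$. Under smoothness, $b_t$ controls the norm of a gradient jump. Without smoothness, it still controls the value of the jump at $u$ from one side.

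Let $t(k)\in\{3k,3k+1\}$ be the round in which $y_{k-1}$ is replayed, and define

$$s_k=\langle\nabla f_{t(k)}(y_k)-\nabla f_{t(k)}(y_{k-1}),y_k-u\rangle,\qquad\nu_k=\langle\nabla f_{3k}(y_k)-\nabla f_{3k+1}(y_k),y_k-u\rangle .$$

**Lemma 1.** *We have $c_k(u)=s_k+\xi_k\nu_k$ and $s_k\ge-b_{t(k)}$.*

*Proof.* The identity follows by adding and subtracting $\nabla f_{t(k)}(y_k)$ in $q_k-q_k'$. For $f=f_{t(k)}$, two uses of convexity give

$$\langle\nabla f(y_k),y_k-u\rangle\ge f(y_k)-f(u)\ge f(y_{k-1})+\langle\nabla f(y_{k-1}),y_k-y_{k-1}\rangle-f(u).$$

Now subtract $\langle\nabla f(y_{k-1}),y_k-u\rangle$ from both sides. ∎

If the losses are fixed in advance, then $\nu_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. So are the caps, $R_i$, $v_i$ and $\iota_i$ used at step $k$. We call these quantities *predictable*.

### 3.3 Analysis of the Filter in an Arbitrary Norm

The learners pay for a jump $a$ only through $\|a\|_R^2$. The next lemma bounds the total payment.

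**Lemma 2.** *Fix $K\ge64\chi^2$. Start from $R=0$, and apply (3.5)–(3.6) to any sequence of pairs with $\|a\|_*,\|c\|_*\le1$. Then $|\iota|\le1$ at every step, and*

$$\sum\|a\|_R^2\le64\chi(d+1)K+5\sum\|c-a\|_*^2,$$

*where each term on the left uses the matrix before its update.*

The noise $c-a$ is measured in the given dual norm and has an absolute coefficient. This keeps $\chi$ out of the leading term of the regret. The proof is in Appendix A.

### 3.4 Universal Gradient-Variation Regret Guarantees

Both theorems are stated in the original units and proved in Appendix B.

**Theorem 1.** *Let the convex losses be fixed in advance and satisfy Assumption 1. Put*

$$\kappa=1+\min\{\chi d,\ LD/G\},\qquad\mathcal L=\ln(1+\kappa+V_T/G^2).$$

*Algorithm 1 queries one subgradient per round, at the point played. It does not know $T$, $V_T$, $L$ or the curvature. For every $T$,*

$$\mathbb E[\mathrm{Reg}_T]\lesssim\begin{cases}D\sqrt{V_T}+GD\kappa&\text{for convex losses},\\ d\,(1/\alpha+GD)\,\mathcal L&\text{for }\alpha\text{-exp-concave losses},\\ (G^2/\lambda+GD)\,\mathcal L&\text{for }\lambda\text{-strongly convex losses}.\end{cases}$$

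*In particular, $\kappa\le1+d^{3/2}$ even when $L=\infty$.*

**Theorem 2.** *Run Algorithm 1 with every $\xi_k=1$ and with $c_k$ replaced by $0$ throughout. Under Assumption 1, this deterministic algorithm satisfies the bounds of Theorem 1 on every loss sequence, without the expectation and with $\kappa=1+LD/G$.*

## 4 Implication, Application, and Discussion

### 4.1 Implication: Optimality in Every Geometry

With $D=3\sqrt\Omega$, the convex bound has leading term $\mathcal O(\sqrt{\Omega V_T})$. This coefficient is necessary even for linear losses, whatever additive term is allowed.

**Theorem 3.** *Fix $\mathcal X$, a norm and $G>0$. Suppose that $C_1,C_2\ge0$, and that for every $T$ some possibly randomized algorithm satisfies $\mathbb E[\mathrm{Reg}_T]\le C_1\sqrt{V_T}+C_2$ on all fixed sequences of linear losses with $\|\nabla f_t\|_*\le G$. Then $C_1\ge\sqrt\Omega/2$.*

The proof, in Appendix C, adapts the martingale construction of regularizers [Pisier, 1975, Srebro et al., 2011]. Gatmiry et al. [2024] prove a related characterization for worst-case regret.

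### 4.2 Application to the $\ell_1$ Ball

Let $\mathcal X$ be the unit $\ell_1$ ball with $d\ge3$, and let $p=1+1/\ln d$. The function $\|\cdot\|_p^2/(2(p-1))$ is 1-strongly convex in $\ell_p$, and $\|x\|_1\le\mathrm e\|x\|_p$. We can therefore take

$$\omega(u,x)=\tfrac12\mathrm e^2(\ln d)\|u-x\|_p^2,\qquad\psi=\omega(\cdot,0),\qquad D\lesssim\sqrt{\ln d}.$$

Theorem 1 has leading term $\sqrt{V_T\ln d}$, with the variation measured in $\ell_\infty$. For smooth losses, the whole convex bound is $\mathcal O(\sqrt{(V_T+G^2)\ln d}+L\ln d)$.

No linear change of variables gives this from a Euclidean theorem. In the norm of a positive definite matrix $Q$, the squared radius of $\mathcal X$ is $\max_jQ_{jj}$. Some sign vector has squared dual norm at least $\operatorname{tr}Q^{-1}\ge\sum_j1/Q_{jj}$. The product of these two quantities is at least $d$, so the Euclidean bound has worst-case coefficient at least $\sqrt d$.

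### 4.3 Discussion on Comparison with Earlier Approaches

Theorem 1 holds in expectation for sequences fixed in advance. Against adaptive sequences we prove only Theorem 2, which needs smoothness.

Without smoothness, some dimension dependence is necessary. Garg et al. [2021] show that randomized algorithms need order $\varepsilon^{-2}$ queries to minimize a 1-Lipschitz convex function to accuracy $\varepsilon$ on a Euclidean unit ball of dimension $\mathcal O(\varepsilon^{-2})$. A fixed function has $V_T=0$, so the Euclidean additive term must be at least of order $GD\sqrt d$. Ours is of order $GDd$, and we do not close this gap.

Our optimality result concerns the convex rate. For losses that are strongly convex in the norm itself, Definition 1 loses the ratio between $\omega$ and the squared norm, which is $\mathcal O(\log d)$ for $\ell_1$.

Yu and Zhao [2026] also obtain the stability property used in games, and their dimension-free convex bound needs smoothness only on $\mathcal X$. We do not recover those two features. Finally, we assume that the convex programs and the scalar fixed point are solved exactly, and we claim no gain in running time.

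## 5 Conclusion

The three universal gradient-variation rates hold in every finite-dimensional normed space, from one subgradient per round and without smoothness. The leading convex term is optimal in each geometry. The best additive term, and the best geometric factor for strongly convex losses, remain open.

## A On the Filter and the Potentials

### A.1 Proof of Lemma 2

Write $\beta=\|a\|_R\le1$ and $\sigma=\|c-a\|_*$. Testing $\varphi$ against $\varphi$ and $R^2\varphi$ gives $|\varphi|\le1$ and $|R\varphi|\le K$. Hence $|\bar R\varphi|\le2K$.

Put $\varphi'=K(K\,\mathrm{Id}+\eta\bar R)^{-1}\varphi$. The matrices in (3.5) commute, so

$$|\iota|\le1,\qquad K|\bar R^{-1}\iota|\le\eta,\qquad K^2\bar R^{-2}\iota=\tfrac\eta2\varphi',\qquad|\varphi-\varphi'|\le2\eta.\tag{A.1}$$

We follow the quantity $K^2\operatorname{tr}\bar R^{-1}$, which starts at $(d+1)K$ and stays positive. Let $E=(\iota c^\top+c\iota^\top)/2$. Since $|c|\le\chi$, the operator norm of $\bar R^{-1/2}E\bar R^{-1/2}$ is at most $\chi/K\le1/2$. The Fan–Hoffman inequality, followed by $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, gives

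$$\operatorname{tr}(K\,\mathrm{Id}+R^+)^{-1}\le\operatorname{tr}(\bar R+E)^{-1}\le\operatorname{tr}\bar R^{-1}-\iota^\top\bar R^{-2}c+2\|\bar R^{-1/2}E\bar R^{-1}\|_F^2 .$$

For the linear term, $\langle\varphi,c\rangle\ge\beta-\sigma$. By (A.1),

$$K^2\iota^\top\bar R^{-2}c\ge\frac\eta2(\beta-\sigma-2\eta\chi)=\frac{\beta(3\beta/4-\sigma)}{16\chi}\ge\frac{2\beta^2-4\sigma^2}{64\chi}.$$

For the quadratic term, split $c=(c-Re(c))+Re(c)$ to get

$$K|\bar R^{-1}c|\le\chi\|c-Re(c)\|_*+K|e(c)|\le\sqrt2\chi\|c\|_R\le\sqrt2\chi(\beta+\sigma).$$

Also $|\bar R^{-1/2}\iota|^2\le\eta/K$ and $|\bar R^{-1/2}c|^2\le\chi^2/K$. Therefore

$$\begin{aligned}2K^2\|\bar R^{-1/2}E\bar R^{-1}\|_F^2&\le|\bar R^{-1/2}\iota|^2|K\bar R^{-1}c|^2+|\bar R^{-1/2}c|^2|K\bar R^{-1}\iota|^2\\&\le\frac{\chi^2}K\big(4\eta(\beta^2+\sigma^2)+\eta^2\big)\le\frac{\beta^2+\sigma^2}{64\chi}.\end{aligned}$$

Thus $K^2\operatorname{tr}\bar R^{-1}$ decreases by at least $(\beta^2-5\sigma^2)/(64\chi)$ at each step. Summing proves the lemma. ∎

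### A.2 Properties of the Potentials

**Lemma 3.** *Each potential is nonnegative, convex and continuously differentiable. Its gradient has the form $\tau\tilde u$ with $u\in\mathcal X$ and $\tau\ge0$, and $\tau>0$ for curved learners. If $\Psi_i^+$ results from feeding $z$ with $\|z\|_*\le1$, then for every $\Theta$,*

$$\Psi_i^+(\Theta+z)\le\Psi_i(\Theta)+\langle\nabla\Psi_i(\Theta),z\rangle+\mathbf 1\{i=\mathrm c\}\|z\|_*^2.\tag{A.2}$$

*Proof.* **Convex learner.** On the closed convex cone $\{\tau\tilde u:\tau\ge0,u\in\mathcal X\}$, define $\pi(\tau\tilde u)=\tau(1+\psi(u))$ and $H=\pi^2+\tau^2$. Then (3.3) is the conjugate of $H$.

Let $w_j=\tau_j\tilde u_j$ for $j=1,2$, not both zero. For $s\in(0,1)$, let $w=(1-s)w_1+sw_2$, with last coordinate $\tau$, and let $\bar\pi=(1-s)\pi(w_1)+s\pi(w_2)$. Strong convexity of $\psi$ gives

$$\bar\pi-\pi(w)\ge s(1-s)\tau_1\tau_2\|u_1-u_2\|^2/(2\tau).$$

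Multiply by $\bar\pi+\pi(w)\ge2\tau$ and use convexity of the square. This yields

$$(1-s)H(w_1)+sH(w_2)-H(w)\ge s(1-s)\big(\tau_1\tau_2\|u_1-u_2\|^2+(\tau_1-\tau_2)^2\big).$$

Since $\|w_1-w_2\|\le\sqrt2|\tau_1-\tau_2|+\sqrt{\tau_1\tau_2}\|u_1-u_2\|$, the right side is at least $s(1-s)\|w_1-w_2\|^2/3$. So $H$ is $2/3$-strongly convex, and duality gives the claims.

**Curved learners.** The function $A$ is strongly convex, so $F(u)=\tau\Theta(u)-\tau^2A(u)$ has a unique maximizer $u_\tau$. This gives differentiability and the form of the gradient.

Put $s=\tau z(u_\tau)\in[-\frac12,\frac12]$ and $\Delta=z(u)-z(u_\tau)$. Then

$$\tau z(u)-\tau^2z(u)^2\le s-s^2+2\tau|\Delta|-\tau^2\Delta^2 .$$

For learner exp, $F(u)\le F(u_\tau)-\tau^2(u-u_\tau)^\top M(u-u_\tau)$. For learner sc, $F(u)\le F(u_\tau)-\frac12\tau^2\mu\|u-u_\tau\|^2$, and the added $\omega$ term can only lower the maximum.

Completing the square, the new maximum exceeds $F(u_\tau)+s-s^2$ by at most $g^\top(M+gg^\top)^{-1}g$ or $2\|z\|_*^2/\mu$, respectively. This is the increment of $I$. Each summand of (3.4) is therefore multiplied by at most $\mathrm e^{s-s^2}\le1+s$, which proves (A.2). ∎

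## B Proofs for Section 3

We decompose the regret, bound the total potential, bound the learners' states, and combine the results. Until $\gamma$ is fixed below, the constants in $\lesssim$ do not depend on $\gamma$.

**Regret Decomposition.** Let $u$ minimize $\sum_tf_t$. Let $n$ be the number of steps $k\ge1$ with $3k+4\le T$. All sums over steps are restricted to $k\le n$. Summing over both tracks, define

$$B=\sum_tb_t,\qquad S=\sum_k|s_k|,\qquad Z=\sum_k\nu_k^2,\qquad\Gamma=2+\sum_k\sigma_k^2+\min\Big\{m^2,\sum_k\|a_k\|_*^2\Big\}.$$

All but at most six rounds are plays of $y_1,\dots,y_n$. Hence $\sum_tr_t\le1+\sum_k(\ell_k(u)-\frac14c_k(u))$. Lemma 1 gives $-s_k\le-|s_k|+2b_{t(k)}$, and $\mathbb E[\xi_k\nu_k]=0$. Therefore

$$\mathbb E[\mathrm{Reg}_T]\le1+\mathbb E\sum_k\ell_k(u)-\tfrac14\mathbb ES-\tfrac12\mathbb EB.\tag{B.1}$$

**Meta Analysis.** Fix a track, and let $\Phi=\sum_i\Phi_i(0)$. Write $N_{\mathrm c}$ for the current convex cap. Let $\mathcal E_r$ be the possibly empty convex epoch with cap $m^22^r$, and put $\varepsilon_r=(\gamma2^r)^{-1/2}$. Note that $\sum_r\varepsilon_r\lesssim\gamma^{-1/2}$.

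For an epoch of learner $i$ with cap $N$, define the following, with sums over that epoch:

$$P=\sum_k(\|\delta_k\|_R+\|c_k\|_R)^2,\qquad Y=\sum_k|e_{k,i}|^2,\qquad\bar N=\min\{N,\Gamma\}.$$

We have $\|\delta_k\|_R+\|c_k\|_R\le\frac{17}4\|a_k\|_R+\sigma_k$. Within the epoch, $\sum_k\sigma_k^2\le N\le mK$. Also $K\ge64m\ge64\chi^2$, so Lemma 2 applies and gives

$$P\lesssim\min\Big\{mK,\ \sum_k(\|a_k\|_*^2+\sigma_k^2)\Big\}.\tag{B.2}$$

**Lemma 4.** *For sufficiently large $\gamma$, the following hold for every outcome of the signs.*

1. *At every step $|\theta|\le1$, and in every epoch $Y\lesssim m/K$.*
2. *At each step of $\mathcal E_r$, we have $|v_i|\lesssim\varepsilon_r$. The same bound holds for the minimizer of $\Phi_i(0)$ after the update. Moreover, $\sum_{k\in\mathcal E_r}|e_{k,i}|^2\lesssim\varepsilon_r^2$.*
3. *Throughout any epoch, $\Phi\lesssim\gamma\bar N$ and $\ln(1+P)\lesssim\ln(\gamma\bar N)$.*

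*Proof.* Consider a step at which $|\theta|\le1$. The triangle inequality gives

$$\|\delta_k-\theta c_k-R_ie_i\|_*^2+K_i^2|e_i|^2\le(\|\delta_k\|_{R_i}+\|c_k\|_{R_i})^2.\tag{B.3}$$

By (3.1), it follows that $\|z_i\|_*\le1$.

Take a polar decomposition $R_i+\iota_ic_k^\top=OR_i^+$, with $O$ orthogonal. In the minimization defining $\Phi_i^+(0)$, use the trial point $O^\top(v_i+e_i)$. The argument of $\Psi_i^+$ becomes

$$\Theta_i^+-R_i(v_i+e_i)-\theta_ic_k=(\Theta_i+h^{(i)}-R_iv_i)+z_i .$$

Optimality of $v_i$ gives $R_iw_i=2W_iv_i$, so the terms linear in $e_i$ cancel. By Lemma 3,

$$\Phi_i^+(0)\le\Phi_i(h^{(i)})+\langle w_i,\ell_k-h^{(i)}-\theta c_k\rangle+W_i|e_i|^2+\mathbf 1\{i=\mathrm c\}\|z_i\|_*^2 .$$

The same optimality condition shows that $w_i$ is a subgradient of the convex function $\Phi_i$ at $h^{(i)}$. Thus $\Phi_i(h^{(i)})-\langle w_i,h^{(i)}\rangle\le\Phi_i(0)$. Finally, $\sum_iw_i$ is proportional to $\tilde y_k$, and $\ell_k(y_k)=c_k(y_k)=0$. Summing over $i$ gives

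$$\Phi^+\le\Phi+\|z_{\mathrm c}\|_*^2+\sum_iW_i|e_i|^2.\tag{B.4}$$

We now argue by induction, assuming $|\theta|\le1$ at all completed steps. By (B.2) and (B.3), a convex epoch contributes $\mathcal O(mK)=\mathcal O(\gamma N)$ to (B.4). A curved epoch contributes $\mathcal O(Wm/K)=\mathcal O(m)$. A convex restart cannot increase $\Phi$, and starting a curved learner increases it by at most 1.

Suppose $J$ curved epochs have begun. If $J\ge2$, then $U_k>m^{2^{J-1}}\ge mJ$. So in all cases $mJ\le N_{\mathrm c}$ and $J\le U_k$. Summing the geometric caps gives the first bound below. Using $W\le K^2$ and the other half of (B.2) gives the second:

$$\Phi\lesssim\min\Big\{\gamma N_{\mathrm c},\ 1+\sum_k(\|a_k\|_*^2+\sigma_k^2)\Big\}.\tag{B.5}$$

The hints have norm at most $1/2$. This implies $\Phi_i(h^{(i)})\le2\Phi_i(0)+1$. For (3.4), the inequality is immediate. For (3.3), it follows from convexity, 2-homogeneity and $\Psi(h)\le\|h\|_*^2$. At the current step, we therefore have

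$$|v_i|^2\lesssim\gamma N_{\mathrm c}/W_i\le m^2/(\gamma N_{\mathrm c})=\varepsilon_r^2 .$$

Line 4 of the algorithm now gives $|\theta|\le2\sum_i(|v_i|+1/K_i)\lesssim\gamma^{-1/2}$. This closes the induction for large $\gamma$. Claims 1 and 2 follow from (B.2), (B.3) and (B.5), since $m/K_i\le\varepsilon_r^2$.

For claim 3, we always have $\Phi\lesssim\gamma N$ and $P\lesssim\gamma^2N^3$. If $\sum_k\|a_k\|_*^2\le m^2$, then (B.2) and (B.5) also give $\Phi,P\lesssim\Gamma$. Otherwise $\Gamma\ge\max\{m^2,U_k\}$, so $N_{\mathrm c}\le2\Gamma$ and $N\le\Gamma^2$. The claim holds in both cases. ∎

**Cost of the Cuts.** Let $\rho$ be the largest value of $|R_i\tilde u|$ over all learners and times in the track. Define

$$\Xi=\sum_r\sum_i\Big|\sum_{k\in\mathcal E_r}\theta_{k,i}\,c_k(u)\Big| .$$

**Lemma 5.** *We have $\mathbb E\rho\lesssim\mathbb ES+\sqrt{\mathbb EZ}$ and $\mathbb E\,\Xi\lesssim\gamma^{-1/2}(\mathbb ES+\sqrt{\mathbb EZ})$.*

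*Proof.* Fix a learner. Let $O_k$ be the product, in time order, of its polar factors before step $k$ in the current epoch. This orthogonal matrix is predictable. Unrolling (3.6) shows that after each update,

$$|R\tilde u|=\Big|\sum_jO_j\iota_j\,c_j(u)\Big|,$$

where the sum runs over the steps of the epoch so far. By Lemma 1 and $|\iota_j|\le1$, this is at most

$$S+2\max_k\Big|\sum_{j\le k}\xi_j\nu_jO_j\iota_j\Big|,$$

where the sum now runs over the whole track. It is a martingale with second moment at most $\mathbb EZ$. Doob's inequality gives the first claim.

For the second claim, Lemma 4 and the Cauchy–Schwarz inequality give

$$\Big|\sum_{k\in\mathcal E_r}\theta_{k,i}c_k(u)\Big|\lesssim\varepsilon_r(S+\sqrt Z)+\Big|\sum_{k\in\mathcal E_r}\xi_k\nu_k\langle\iota_{k,i},v_{k,i}\rangle\Big| .$$

Membership in $\mathcal E_r$ is predictable, so the last sum is a martingale with second moment $\mathcal O(\varepsilon_r^2\,\mathbb EZ)$. Take expectations and sum over $r$ and $i$. ∎

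**Base Analysis.** Let $d_{\mathrm{exp}}=d$ and $d_{\mathrm{sc}}=1$, and put

$$Q_{\mathrm{exp}}=\sum_k(\ell_k-h_k^--\theta_kc_k)(u)^2,\qquad Q_{\mathrm{sc}}=\sum_k\omega(u,y_k).$$

**Lemma 6.** *For every track, every $\tau\in(0,1]$ and each $i\in\{\mathrm{exp},\mathrm{sc}\}$,*

$$\sum_{k\in\mathrm{track}}\ell_k(u)\le C_\gamma\min\Big\{\sqrt\Gamma,\ \tau Q_i+\frac{d_i\ln\Gamma}\tau\Big\}+\Xi+C\gamma^{-1/2}\rho,$$

*where $C$ is absolute and $C_\gamma$ depends only on $\gamma$.*

*Proof.* At the end of an epoch of learner $j$, its state is

$$\Theta=\sum_k\Big(\ell_k-\sum_{j'\ne j}\theta_{k,j'}c_k\Big).$$

Let $v$ minimize $\Phi_j(0)$ at that time, and put $\Theta^\circ=\Theta-Rv$. Then $\Psi_j(\Theta^\circ)\le\Phi$ and $\Theta(u)\le\Theta^\circ(u)+|v|\rho$.

Partition the track into epochs, which may belong to different learners. Each part is a union of sets $\mathcal E_r$, and different parts end in different sets. By Lemma 4,

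$$\sum_{k\in\mathrm{track}}\ell_k(u)\le\sum_{\mathrm{parts}}\Theta^\circ(u)+\Xi+C\gamma^{-1/2}\rho.\tag{B.6}$$

This holds for all such partitions at once, so we may choose one in hindsight.

For a convex epoch, (3.3) gives $\Theta^\circ(u)\le\sqrt{20\Phi}\lesssim\sqrt{\gamma\bar N}$. The caps grow geometrically, and all but the last are below $\Gamma$. Hence the convex epochs contribute $\mathcal O(\sqrt{\gamma\Gamma})$ in total, which proves the first bound. In the same way, the convex epochs inside a curved epoch with cap $N$ contribute $\mathcal O(\sqrt{\gamma\min\{N,\Gamma\}})$.

Now fix an epoch of the curved learner $i$. Put $\Lambda=d_i\ln(\gamma\bar N)$, and let $Q$ be this epoch's share of $Q_i$. We bound $I$ and $A(u)$ at its end.

For learner exp, the hints $h_k$ and $h_k^-$ differ only in the last coordinate. So (B.3) bounds the first $d$ coordinates $g$ of the fed vectors by $\sum|g|^2\le\chi^2P\le dP$. It follows that $I\le\ln\det M\le d\ln(1+P)$. For learner sc, summing the increments gives $I\le4\ln(1+P)$. In both cases $I\lesssim\Lambda$.

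Next, $\sum_k\langle R_ie_{k,i},\tilde u\rangle^2\le Y\rho^2$. Also $(\delta_k-\theta_kc_k)(u)^2\le\|u-y_k\|^2\le2\omega(u,y_k)$. In both cases $A(u)\lesssim1+Q+Y\rho^2$.

We claim that for every $\tau'\in(0,1]$, the epoch can be covered in (B.6) at cost

$$\mathcal O\big(\Lambda/\tau'+\tau'(Q+Y\rho^2)\big).\tag{B.7}$$

If $\tau'<(\gamma\bar N)^{-1/2}$, cover it by its convex epochs, at cost $\mathcal O(1/\tau')$. Otherwise, there is $\tau''\in\mathcal T\cap[\tau'/4,\tau']$. Keeping that summand of (3.4) gives

$$\Theta^\circ(u)\le\tau''A(u)+\frac{I+\ln\Phi+\ln(1/\tau'')}{\tau''},$$

which implies (B.7).

Choose $\tau'=\min\{\tau,\sqrt{\Lambda/(Y\rho^2)}\}$, with $\tau'=\tau$ if $Y\rho=0$. The cost becomes $\mathcal O(\Lambda/\tau+\tau Q+\sqrt{\Lambda Y}\rho)$. Since $d_im\le m^2\le N$,

$$\Lambda Y\lesssim\frac{\ln(\gamma N)}{\gamma^2N}\lesssim\frac1{\gamma\sqrt N}.$$

Thus the coefficients of $\rho$ sum to $\mathcal O(\gamma^{-1/2})$. The logarithms of the curved caps grow geometrically, and all caps but the last are below $\Gamma$. Hence $\sum\Lambda\le C_\gamma d_i\ln\Gamma$, which proves the second bound. ∎

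**Regret Analysis (Proof of Theorem 1).** Add Lemma 6 over the two tracks, and apply Lemma 5. Fix $\gamma$ large enough that the resulting coefficient of $\mathbb ES+\sqrt{\mathbb EZ}$ is at most $1/8$. From here on, $\gamma$ is an absolute constant. By (B.1),

$$\mathbb E[\mathrm{Reg}_T]\le C\,\mathbb E\min\Big\{\sqrt\Gamma,\ \tau Q_i+\frac{d_i\ln\Gamma}\tau\Big\}+\sqrt{\mathbb EZ}-\tfrac18\mathbb ES-\tfrac12\mathbb EB.\tag{B.8}$$

If $L<\infty$, insert the gradients at $u$ between $p_k$ and $p_{k-1}$, as Yan et al. [2024] do. Definition 2 then gives $\sum_k\|a_k\|_*^2\lesssim V_T+LB$. Together with (3.2), this yields

$$\Gamma\lesssim1+V_T+\min\{m^2,LB\},\tag{B.9}$$

where the minimum is $m^2$ if $L=\infty$.

*Convex losses.* We have $Z\le V_T$ and $C\sqrt{LB}-B/2\lesssim L$. So (B.8) gives

$$\mathbb E[\mathrm{Reg}_T]\lesssim1+\sqrt{V_T}+\min\{m,L\}\lesssim\sqrt{V_T}+\kappa.\tag{B.10}$$

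*Exp-concave losses.* Given the earlier signs, each of the two inner products whose difference is $\nu_k$ occurs as a realized $r_t$ with probability $1/2$. Hence $\mathbb EZ\le4\,\mathbb E\sum_tr_t^2$.

The value $\ell_k(u)-\frac14c_k(u)$ is a sum of three terms $r_t$, and $h_k^-(u)$ is three times another. Since $|\theta_k|,|s_k|\le1$, we get $Q_{\mathrm{exp}}\lesssim\sum_tr_t^2+S+Z$. Definition 1 gives $\sum_tr_t^2\le2B/\alpha$. Therefore

$$\mathbb E[Q_{\mathrm{exp}}+Z]\lesssim\mathbb EB/\alpha+\mathbb ES .$$

*Strongly convex losses.* Here $\nu_k^2\le\|y_k-u\|^2/64$. Each $y_k$ is played, so $Z\le Q_{\mathrm{sc}}\le B/\lambda$.

*Both curved cases.* Take $\tau=c_0\min\{1,\alpha\}$ or $\tau=c_0\min\{1,\lambda\}$, with $c_0$ a small absolute constant, and put $\Lambda_0=d_i/\tau$. Using $\sqrt{\mathbb EZ}\le\tau\mathbb EZ+1/\tau$ in (B.8) gives

$$\mathbb E[\mathrm{Reg}_T]\le C\Lambda_0\,\mathbb E\ln\Gamma-\tfrac14\mathbb EB .$$

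By (B.9), $\ln\Gamma\lesssim\ln(1+\kappa+V_T)+\ln(1+B)$. Moreover, $C\Lambda_0\ln(1+B)-B/4\lesssim\Lambda_0\ln(2\Lambda_0)$. If $\Lambda_0\le1+\kappa+V_T$, we conclude that

$$\mathbb E[\mathrm{Reg}_T]\lesssim\Lambda_0\ln(1+\kappa+V_T).$$

Otherwise, the same bound follows from (B.10).

To restore the original units, multiply the regret by $16GD$. The normalized values of $V_T$, $L$, $\alpha$ and $\lambda$ are $V_T/(16G)^2$, $LD/(16G)$, $16GD\alpha$ and $\lambda D/(16G)$. Substituting them gives Theorem 1. ∎

**Proof of Theorem 2.** With $c_k=0$, we still have (3.1) and $\sigma_k\le1$. Lemmas 4 and 6 use no randomness, so they remain valid. Every $R_i$ stays zero, and hence $\rho=\Xi=0$.

The regret decomposition becomes $\mathrm{Reg}_T\le1+\sum_k\ell_k(u)-B$. In place of (3.2), we have $\sum_k\sigma_k^2\lesssim V_T+\sum_k\|a_k\|_*^2$, so $\Gamma\lesssim1+V_T+LB$. In the two curved cases, $Q_{\mathrm{exp}}\lesssim\sum_tr_t^2\le2B/\alpha$ and $Q_{\mathrm{sc}}\le B/\lambda$, respectively. The preceding calculation now applies without expectations and without the terms $S$ and $Z$. ∎

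## C Proof for Section 4

**Proof of Theorem 3.** Let $s_{\mathcal X}(\theta)=\max_{u\in\mathcal X}\langle\theta,u\rangle$. A *dyadic martingale* is a finite sum $M=\sum_j\epsilon_jg_j$, where the $\epsilon_j$ are independent fair signs and $g_j$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Write $q(M)=\mathbb E\sum_j\|g_j\|_*^2$.

*Step 1: a martingale inequality.* Suppose that all $\|g_j\|_*\le G$. Sample the signs in advance, and use the losses $f_t(x)=-\epsilon_t\langle g_t,x\rangle$. The learner's expected loss is zero, and $V_T\le4\sum_t\|g_t\|_*^2$. The hypothesis and Jensen's inequality give

$$\mathbb E\,s_{\mathcal X}(M)\le2C_1\sqrt{q(M)}+C_2.\tag{C.1}$$

*Step 2: removing $C_2$.* Fix a positive integer $N$. Replace each increment $\epsilon_jg_j$ by $g_j$ times a simple random walk, run until the walk first reaches $\pm N$. Use its exit sign as $\epsilon_j$. Each walk takes $N^2$ steps in expectation.

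The new martingale is bounded, has increments of norm at most $G$, and has a terminal value distributed as $NM$. Apply (C.1) to its first $T$ increments, padding with zeros, and let $T\to\infty$. Dominated convergence gives

$$N\,\mathbb E\,s_{\mathcal X}(M)\le2C_1N\sqrt{q(M)}+C_2 .$$

Divide by $N$ and let $N\to\infty$. The resulting inequality is homogeneous, so it holds for every dyadic martingale:

$$\mathbb E\,s_{\mathcal X}(M)\le2C_1\sqrt{q(M)}\le2C_1^2+\tfrac12q(M).$$

*Step 3: constructing a regularizer.* Define

$$F(\theta)=\sup_M\big\{\mathbb E\,s_{\mathcal X}(\theta+M)-\tfrac12q(M)\big\}.$$

This function is convex, and $s_{\mathcal X}\le F\le s_{\mathcal X}+2C_1^2$. Starting a martingale with the increment $\pm g$ shows that

$$F(\theta+g)+F(\theta-g)-2F(\theta)\le\|g\|_*^2 .$$

For any $x\in\partial F(\theta)$, we have $F(\theta-g)\ge F(\theta)-\langle x,g\rangle$. Hence $F(\theta+g)\le F(\theta)+\langle x,g\rangle+\|g\|_*^2$. In particular $F$ is differentiable, and by duality $F^*$ is $\frac12$-strongly convex.

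The bounds on $F$ show that $F^*$ has domain $\mathcal X$ and takes values in $[-2C_1^2,0]$ there. Thus $2F^*$ is 1-strongly convex with range at most $4C_1^2$, which proves $\Omega\le4C_1^2$. ∎
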